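# Simulated Annealing with Shrinking Steps: A Sharp Relation between Temperature and Step Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Locatelli's simulated annealing algorithms on a convex body in $R^d$. At points whose value is within $\bar\epsilon$ of the record, they use a temperature $c_k\to0$ and a step radius $r_k\to0$. The candidate densities may depend on the whole history, within fixed multiples of the uniform density. For slowly varying schedules and any $\bar\epsilon>0$, we prove that one relation between $c_k$ and $r_k$ makes the candidate points converge in probability to the optimal set, uniformly over all objective functions with a given modulus of continuity. For Lipschitz or Hölder functions, the relation is $c_k\log(1/c_k)=o(r_k^d)$. Nothing is assumed about the number or the shape of the minima. The worst-case probability of missing a small accuracy $\epsilon$ is $\exp\{-(\epsilon+o(1))/c_k\}$. If $d\ge2$ and nonuniform densities are allowed, the relation is also necessary for uniform convergence.

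**Key Words.** Global optimization, simulated annealing, adaptive candidate distributions, necessary and sufficient conditions, convergence rate.

## 1. Introduction

Consider the problem of finding
$$f^*=\min_{x\in X}f(x),$$
where $X\subset R^d$ is compact and $f$ is continuous. We write $B_\epsilon=\{x\in X:f(x)\le f^*+\epsilon\}$. The closed ball with center $x$ and radius $r$ is $S(x,r)$, and $m$ is the Lebesgue measure.

Locatelli (Ref. 1) proposed the following class of algorithms. It depends on positive constants $\bar\epsilon,\delta_1,\delta_2$ and on deterministic positive sequences $\{c_k\},\{r_k\}$, which are nonincreasing and tend to 0.

Step 1. Choose $Y_0\in X$, and put $f_0^*=f(Y_0)$, $k=0$.

Step 2. If $f(Y_k)-f_k^*\le\bar\epsilon$, put $t_k=c_k$ and $R_k=r_k$ (a *cold* step). Otherwise, choose $t_k\ge\delta_1$ and $R_k\ge\delta_2$ (a *hot* step).

Step 3. Draw a candidate $X_{k+1}$ from a distribution $D_k$ on $S(Y_k,R_k)\cap X$.

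Step 4. With probability $\min\{1,\exp([f(Y_k)-f(X_{k+1})]/t_k)\}$, put $Y_{k+1}=X_{k+1}$. Otherwise, put $Y_{k+1}=Y_k$.

Step 5. Update the record, $f^*_{k+1}=\min\{f_k^*,f(X_{k+1})\}$, increase $k$ by one, and return to Step 2.

The choices in Steps 2 and 3 may depend on the whole history. The main result of Ref. 1 is that
$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=\lim_{k\to\infty}P[X_k\in B_\epsilon]=1,\qquad\forall\epsilon>0.\tag{1}$$
It needs several assumptions on $f$ near its minimizer, and it needs $\bar\epsilon$ to lie below a threshold which is in general unknown. Ref. 1 asks whether the assumptions can be relaxed.

We prove (1) for every $\bar\epsilon$ and every continuous $f$ on a convex body, provided that the schedule varies slowly and that $c_k$ is small enough relative to $r_k$. These requirements involve $f$ only through a modulus of continuity. We also find the exact exponent of the worst-case error probability for small $\epsilon$. For $d\ge2$ and nonuniform candidates, we show that the relation between $c_k$ and $r_k$ is the weakest one which gives uniform convergence.

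Section 2 reviews earlier work, and Section 3 states the assumptions. Section 4 contains the convergence results, and Section 5 their converse.

## 2. Earlier Convergence Conditions

A first group of results relies on global steps. Bélisle (Ref. 2) proved convergence in probability of $f(Y_k)$ when the candidate density is bounded away from zero on all of $X$. Yang (Ref. 3) allowed the densities to concentrate over time. Gerber and Bornn (Ref. 4) obtained almost sure convergence when the densities have lower bounds on $X$ with a divergent sum and $\sum t_k\log k<\infty$. In all these results, the optimal region can be reached from any point in one step.

A second group deals with local steps. Gelfand and Mitter (Ref. 5) proved convergence of the candidates for $f\in C^2$ and Gaussian steps. Ref. 6 treats a fixed radius, so that only the iterates converge, and Ref. 7 assumes that $f^*$ is known. Algebraic rates for different schemes, based on state-dependent Gaussian noise, are given in Refs. 8 and 9.

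The closest work is Ref. 1. Besides convexity of $X$, Assumption 3.1 below, and slow decrease of $c_k$ and $r_k$, its Theorems 4.1 and 4.2 require the following:

(L1) There is one global minimizer, or finitely many.

(L2) The value $\bar\epsilon$ is so small that every $B_\epsilon$ can be reached by one hot step from each point of $B_{2\bar\epsilon}$.

(L3) The function $f$ satisfies a Lipschitz condition near the minimizer.

(L4) Near the minimizer, with probability bounded below, a step reduces both $f$ and the distance to the minimizer by a multiple of $r_k$.

(L5) Near the minimizer, the probability of an ascent tends to 0.

In particular, (L4) excludes nonglobal local minima in $B_{\bar\epsilon}$. For arbitrary $\bar\epsilon$, Theorem 4.3 of Ref. 1 gives convergence to $B_{2\bar\epsilon}$ only. None of (L1)–(L5) is used here.

Our proofs borrow several ideas from finite state spaces. These are the heights of paths (Hajek, Ref. 10), the freezing of the schedule over long intervals (Tsitsiklis, Ref. 11), and the balance of flows across cuts (Connors and Kumar, Ref. 12). We also explore a graph in the order of Prim's spanning tree algorithm. The view of a history-dependent bias as a controller is familiar from biased random walks; see Ref. 13. The new difficulty is that the process has no reversible measure, while the number of scales and locations at which a bias can act grows as $c_k,r_k\to0$.

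## 3. Assumptions on the Problem and on the Schedule

The condition on the candidates is that of Ref. 1.

**Assumption 3.1.** There are constants $0<g\le1\le G$ such that, for every history, the density of $D_k$ with respect to the uniform distribution on $S(Y_k,R_k)\cap X$ lies in $[g,G]$.

By a *strategy* we mean a choice of $Y_0$ and of rules for Steps 2 and 3 which satisfies this assumption.

**Assumption 3.2.** The set $X$ is compact and convex, with nonempty interior. The function $f$ belongs to the class $\mathcal F_\omega$ defined by
$$|f(x)-f(y)|\le\omega(|x-y|),\qquad\forall x,y\in X,$$
where $\omega$ is continuous, concave and strictly increasing on $[0,\infty)$, with $\omega(0)=0$.

Every continuous function on $X$ belongs to such a class. By concavity, $\omega$ is subadditive, and there is $a>0$ such that $\omega(t)\ge at$ for $t\le1+\operatorname{diam}X$. We put
$$h=\min\{\bar\epsilon,\ \omega(\operatorname{diam}X)\}.$$
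The next assumption says that the schedule varies slowly.

**Assumption 3.3.** For some $\gamma>h$ and all large $k$,
$$(1/c_{k+1}-1/c_k)+(1/r_{k+1}-1/r_k)\le e^{-\gamma/c_k}.\tag{2}$$

It holds, for example, for
$$c_k=\gamma_0/\log(k+2),\qquad r_k=[\log(k+2)]^{-s},\qquad\gamma_0>h,\ s>0.\tag{3}$$

For $c>0$, let $\rho(c)\in(0,1)$ and $\sigma(c)$ be the unique numbers such that
$$\sigma(c)=\omega(\rho(c))=c\log(1/\rho(c)).\tag{4}$$
As $c\to0$, we have $\rho(c)\to0$, $\sigma(c)\to0$ and $\sigma(c)/c\to\infty$. The last assumption links the temperature and the radius.

**Assumption 3.4.** $\sigma(c_k)/r_k^d\to0$.

If $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$, then $\sigma(c)\sim(c/\alpha)\log(1/c)$, and the assumption reads
$$c_k\log(1/c_k)=o(r_k^d).\tag{5}$$
For any $\omega$, Assumptions 3.3 and 3.4 hold if $c_k$ is as in (3) and $r_k$ decreases slowly enough.

These two assumptions concern parameters which the user chooses, whereas (L1)–(L5) concern the unknown behavior of $f$ near its minimizer. For functions satisfying (L1)–(L5), Ref. 1 admits some schedules which are excluded here. Section 5 shows that Assumption 3.4 is the price of covering all of $\mathcal F_\omega$.

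## 4. Convergence Results

Fix $X,\omega,g,G,\bar\epsilon,\delta_1,\delta_2$ and the schedule. Let
$$\Pi_k(\epsilon)=\sup P[X_k\notin B_\epsilon],$$
where the supremum is over all $f\in\mathcal F_\omega$ and all strategies.

**Theorem 4.1.** If Assumptions 3.1–3.4 hold, then
$$\lim_{k\to\infty}c_k\log\Pi_k(\epsilon)=-\epsilon,\qquad\forall\epsilon\in(0,h).$$
The same is true with $Y_k$ in place of $X_k$. In particular, (1) holds uniformly over $\mathcal F_\omega$ and over all strategies.

We first fix the notation and prove a lemma. Constants $C$ and terms $o(1)$ are uniform in $f$, in the strategy and in the history.

Fix $\gamma'\in(h,\gamma)$. Given $k$, put
$$c=c_k,\quad\sigma=\sigma(c),\quad\rho=\rho(c)=e^{-\sigma/c},\quad r=r_k+\rho,\quad T=\lceil e^{\gamma'/c}\rceil.$$
Since $\rho\le\sigma/a$ and $c=o(\sigma)$, Assumption 3.4 gives $\rho=o(r)$ and $c=o(r)$. We take $k$ so large that $9\rho\le r\le\min\{1,\delta_2,\operatorname{diam}X\}$. Call $k$ *regular* if $k\ge2T$ and
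$$(1/c_k-1/c_{k-2T})+(r_{k-2T}-r_k)\le\rho.$$
In this case,
$$1/c-1\le1/c_j\le1/c,\qquad r-\rho\le r_j\le r,\qquad\text{for }k-2T\le j\le k.\tag{6}$$

Under Assumption 3.3, every large $k$ is regular. Indeed, let $j_1$ be the last index with $1/c_{j_1}<1/c-1$. For $j_1\le j<k$ we have $1/c_j\ge1/c-2$, so the increments in (2) are at most $e^{2\gamma-\gamma/c}$. Their sum exceeds 1, which forces $k-j_1>2T$. The last $2T$ of them sum to at most $2Te^{2\gamma-\gamma/c}\le\rho$. Finally, $r_j-r_{j+1}\le1/r_{j+1}-1/r_j$ once $r_j\le1$.

By convexity, $m(S(x,t)\cap X)\ge t^d/C$ for $x\in X$ and $t\le\operatorname{diam}X$. We write $L_v=S(v,\rho)\cap X$. Thus $m(L_v)\ge\rho^d/C$, and $|f-f(v)|\le\sigma$ on $L_v$.

The following estimate takes the place of reversibility.

**Lemma 4.1.** Let Assumptions 3.1, 3.2 and 3.4 hold, and let $k$ be large and regular. Condition on the history up to a time $j_0\in[k-2T,k]$, and put $x=Y_{j_0}$. Let $z\in X$, $\ell\in R$ and $\bar f=\min\{f,\ell\}$, and let $H$ be the maximum of $\bar f$ on the segment $[x,z]$. Let $\tau\in[j_0,k+1]$ be a stopping time such that
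$$\ell\le f_j^*+\bar\epsilon\le\ell+\sigma\quad(j_0\le j<\tau),\qquad Y_j\notin L_z\quad(j_0<j<\tau).$$
Then
$$E\sum_{j_0\le j<\tau}e^{\bar f(Y_j)/c}\le e^{(H+\theta)/c},\qquad\text{where }\theta=C\sigma r^{-d}=o(1).$$

**Proof.** Define the occupation measure and the flows by
$$\mu(A)=E\sum_{j_0\le j<\tau}1\{Y_j\in A\},\qquad J(A,B)=E\sum_{j_0\le j<\tau}1\{Y_j\in A,\ Y_{j+1}\in B\}.$$
Entries into a set $K$ alternate with exits from it. Hence
$$J(K^c,K)\le J(K,K^c)+1\{x\notin K\}.\tag{7}$$
Since $\tau$ is a stopping time, bounds on the conditional one-step probabilities can be integrated against $\mu$ to bound $J$. We will enlarge $K$ from $L_z$ to $X$, and use (7) to control $\int_Ke^{\bar f/c}d\mu$.

Before time $\tau$, a step from $y$ is cold if $f(y)\le\ell$, and hot if $f(y)>\ell+\sigma$. By (6), the accepted moves of a cold step have a density at most
$$Cr^{-d}\min\{1,e^{(f(y)-f(y'))/c}\},\qquad y'\in S(y,r)\cap X.\tag{8}$$
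The reverse bound holds on $S(y,r-\rho)\cap X$, with $1/C$ in place of $C$. The accepted moves of a hot step have a density at least $1/C$ on $S(y,r)\cap X$.

*Part 1: A finite graph.* Partition $X$ by a grid of half-open cubes of diameter $r/3$. This gives at most $Cr^{-d}$ nonempty cells $Q$. Let $b_Q$ minimize $f$ on the closure $\bar Q$.

For each ordered pair of cells $Q,Q'$, possibly equal, whose closures are at distance at most $r$, choose $(p,p')\in\bar Q\times\bar Q'$ minimizing $\max\{f(p),f(p')\}$ subject to $|p-p'|\le r$. Choose $p''\in[p,p']$ with $|p-p''|\le r-3\rho$ and $|p''-p'|\le3\rho$. Let $V_0$ consist of $x$, $z$ and all the points $b_Q,p,p''$.

Call two points *close* if their distance is at most $r-3\rho$. Call them *opposed* if their $f$-values lie strictly on opposite sides of $\ell+3\sigma$. For each close and opposed pair in $V_0$, add a point of their segment at which $f=\ell+3\sigma$. Let $V$ be the resulting set. A ball of radius $r$ contains at most $C$ points of $V_0$, so $|V|\le Cr^{-d}$.

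Join $v,v'\in V$ by an edge if they are close and not opposed. The *height* of this edge is $\max\{\bar f(v),\bar f(v')\}$.

Any segment between two points of $V_0$ is covered by a chain of closed cells which meet it, with consecutive cells intersecting. The corresponding points $b_Q$ are consecutively close, because $2r/3\le r-3\rho$. Their values do not exceed the maximum of $f$ on the segment. Therefore the graph is connected, and $z$ is joined to $x$ by edges of height at most $H$.

Put $\Gamma=e^{(d+5)\sigma/c}$. For $j<\tau$, given any history with $Y_j=y$, we claim that
$$P[Y_{j+1}\in L_{b_Q}]\ge\Gamma^{-1},\qquad\text{if }y\in Q,\tag{9}$$
$$P[Y_{j+1}\in L_v]\ge\Gamma^{-1}e^{(\bar f(y)-H')/c},\qquad\text{if }y\in L_{v'}\text{ and }vv'\text{ is an edge of height }H'.\tag{10}$$
In both cases the target lies in $S(y,r-\rho)$, so it is proposed with probability at least $e^{-d\sigma/c}/C$. For (9), note that $f\le f(y)+\sigma$ on the target.

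For (10), note that $\bar f(y)\le H'+\sigma$, which settles the case of a hot step. If the step is cold, then $f(v')\le\ell+2\sigma$, and so $f(v)\le\ell+3\sigma$. Thus $f\le H'+4\sigma$ on $L_v$, and the acceptance probability is at least $e^{(\bar f(y)-H'-4\sigma)/c}$. The constants are absorbed in $\Gamma$ because $\sigma/c\to\infty$.

*Part 2: The growing set.* We maintain a set $V'\subseteq V$ and a level $u_Q$ for each cell. Initially, $V'=\{z\}$ and $u_Q=f(b_Q)$. A cell is *active* if $b_Q\in V'$ and $u_Q\le\ell$. Only the levels of active cells will be changed, and only upward. Put
$$K=\bigcup_{v\in V'}L_v\ \cup\ \bigcup_Q\{y\in Q:f(y)<u_Q,\ f(y)\le\ell\},\qquad W=e^{H/c}+\int_Ke^{\bar f/c}d\mu.$$
Initially, $K=L_z$ and $W\le2e^{H/c}$. Let $H'\le\ell$ be the least height of an edge leaving $V'$, with $H'=\ell$ if $V'=V$. Let
$$Q^\circ=\{y\in Q\setminus K:f(y)\le\ell\},$$
$$F_Q=\Gamma^{-1}+r^{-d}m(Q\cap\{f<u_Q\}),\qquad Z_Q=r^{-d}\int_{Q\cap\{f\ge u_Q\}}e^{(u_Q-f)/c}dm.$$
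Note that $f\ge u_Q$ on $Q^\circ$. We claim that
$$J(K^c,K)\le\Gamma We^{-H'/c}+CW\sum_{Q\text{ active}}e^{-u_Q/c}Z_Q.\tag{11}$$

To see this, we bound the right side of (7). By (8), the flow from $K\cap\{f\le\ell\}$ to the sets $Q^\circ$ of the active cells is at most the second term of (11).

Every other move from $y\in K$ to $y'\notin K$ satisfies
$$\max\{f(y),f(y')\}\ge H'-3\sigma.\tag{12}$$
This is clear if the maximum exceeds $\ell$. Otherwise $|y-y'|\le r$, and the cell $Q'$ of $y'$ is not active. As $y'\notin K$, we must have $b_{Q'}\notin V'$. Let $Q$ be the cell of $y$. Since $y\in K$, there is $v\in V'$ within distance $\rho$ of $\bar Q$ with $f(v)\le f(y)+\sigma$. Take the points $p,p''$ of the pair $(Q,Q')$. The points $v,p,p'',b_{Q'}$ are consecutively close, and their values are at most $\max\{f(y),f(y')\}+3\sigma\le\ell+3\sigma$. Hence they form a path which leaves $V'$, and (12) follows.

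Consequently, these other moves from $y$ have total probability at most $Ce^{(\bar f(y)-H'+3\sigma)/c}$. This follows from (8) and (12) if $f(y)\le\ell$, and is trivial if $f(y)>\ell$. Their flow is therefore at most $Ce^{3\sigma/c}We^{-H'/c}$.

Finally, if $x\notin K$, then $x\notin V'$. In that case $H'\le H$, and $1\le We^{-H'/c}$. This proves (11).

*Part 3: The enlargement.* There are two cases.

(a) Suppose that the first term in (11) is at least the second. If $V'\ne V$, take an edge $vv'$ of height $H'$ with $v\in V'$ and $v'\notin V'$. By (10),
$$\int_{L_{v'}\setminus K}e^{\bar f/c}d\mu\le\Gamma e^{H'/c}J(K^c,K)\le2\Gamma^2W.$$
Add $v'$ to $V'$. This multiplies $W$ by at most $3\Gamma^2$. If $V'=V$, then (9) gives in the same way $\int_{K^c}e^{\bar f/c}d\mu\le2\Gamma^2W$, and we stop.

(b) Suppose that the second term is larger. Let $Q$ be active. From any point of $Q^\circ$, a move into $Q\cap\{f<u_Q\}\subseteq K$ is a cold descent step. Together with (9), this gives
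$$J(K^c,K)\ge C^{-1}\sum_{Q\text{ active}}\mu(Q^\circ)F_Q.$$
Comparing with (11), we find an active cell $Q$ such that
$$\mu(Q^\circ)\le CWe^{-u_Q/c}\zeta,\qquad\zeta=Z_Q/F_Q.$$
Raise $u_Q$ by $c\log(2+\zeta)$. The points added to $K$ lie in $Q^\circ$, below the new level. Hence $W$ is multiplied by at most
$$1+C\zeta(2+\zeta)\le(1+\zeta)^{2C}.\tag{13}$$

To control the product of the factors (13), let $\Phi_Q=F_Q(F_Q+Z_Q)$, which always lies in $[\Gamma^{-2},4]$. Split $Z_Q=Z_1+Z_2$, where $Z_1$ comes from the points below the new level. Denoting the new values by primes, we have $F_Q'\ge F_Q+Z_1$ and $Z_Q'=(2+\zeta)Z_2$. Therefore
$$F_Q'+Z_Q'\ge(F_Q+Z_Q)(1+Z_2/F_Q),$$
$$\Phi_Q'/\Phi_Q\ge(1+Z_1/F_Q)(1+Z_2/F_Q)\ge1+\zeta.$$
So all the factors (13) which belong to one cell have product at most $(4\Gamma^2)^{2C}$.

Case (a) occurs at most $|V|$ times. Case (b) occurs finitely often, since it raises a level not exceeding $\ell$ by at least $c\log2$. Thus the procedure stops, and
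$$\int_Xe^{\bar f/c}d\mu\le2e^{H/c}(4\Gamma^2)^{Cr^{-d}}.$$
Since $c\log\Gamma=(d+5)\sigma$, the lemma follows. □

The lemma bounds a sum over time. To bound a probability at the single time $k$, we decompose the trajectory at its last visits to finitely many sets.

**Proof of Theorem 4.1.** Assume $f^*=0$, and let $x^*$ be a minimizer. Let $k$ be large and regular. All hitting times below are truncated at $k+1$. Call a probability *negligible* if it is at most $\exp(-e^{\delta/c})$ for some fixed $\delta>0$.

*Part 1: The record.* Suppose that the record is $u>\sigma$ at some time in $[k-2T,k]$. Let $\tau$ be the first time at which the record is less than $u-\sigma$, or at most $\sigma$. Apply Lemma 4.1 with $z=x^*$ and $\ell=u-\sigma+\bar\epsilon$. Here $H\le u-\sigma+h$, and $\bar f(Y_j)\ge u-\sigma$ before $\tau$. So this phase has mean length at most $e^{(h+\theta)/c}$.

At most $1+\omega(\operatorname{diam}X)/\sigma$ phases bring the record to $\sigma$ or below. From any history, their total mean length is thus at most $e^{(h+o(1))/c}$. By Markov's inequality, each block of twice this length completes the task with conditional probability at least $1/2$. Since $\gamma'>h$, the event $f^*_{k-T}>\sigma$ is negligible.

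From now on, we condition on a history with $f^*_{k-T}\le\sigma$. We use Lemma 4.1 on $[k-T,k]$ with $\ell=\bar\epsilon$.

*Part 2: Three consequences of the lemma.* Fix $0<\eta<\epsilon<h$. Cover $X$ by $n$ compact convex subsets, on each of which $f$ varies by at most $\eta$. The number $n$ depends only on $\eta$, $\omega$ and $X$. Let $0=\ell_1<\dots<\ell_q$ be the distinct values below $\epsilon-\eta$ among the minima of $f$ on these subsets. Put
$$\ell_{q+1}=\epsilon-\eta,\qquad A_i=\bigcup_{f(z)\le\ell_i}L_z\quad(i\le q),\qquad T_0=\lceil e^{2\eta/c}\rceil.$$

(F1) Except with negligible probability, $A_1$ is visited during $[k-T,k]$.

Indeed, the lemma with $z=x^*$ bounds the mean hitting time of $A_1$ by $e^{(h+\theta)/c}$, and we argue as in Part 1.

(F2) Except with negligible probability, the following holds for all $i\le q$: every subinterval of $[k-T,k]$ without a visit to $A_i$ contains fewer than $T_0$ visits to $\{f<\ell_{i+1}\}$.

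Indeed, let $x\notin A_i$ and $f(x)<\ell_{i+1}$. A covering subset which contains $x$ has a minimizer $z$ with $f(z)\le\ell_i$, and $f\le\ell_i+\eta$ on $[x,z]$. Outside $A_i$ we have $\bar f\ge\ell_i$. By the lemma, the mean hitting time of $A_i$ from $x$ is at most $e^{(\eta+\theta)/c}$.

Let $T'=\lceil2e^{(\eta+\theta)/c}\rceil$. A visit to such an $x$ is followed by $T'$ further steps outside $A_i$, within $[k-T,k]$, with conditional probability at most $1/2$. Apply this to every $(T'+1)$th visit, and sum over $i$ and over the starting time. The exceptional probability is at most $n(T+1)2^{-\lfloor T_0/(T'+1)\rfloor}$, which is negligible.

(F3) Let $k-T\le t<t+s\le k$ and $w>0$. Given a history with $Y_t\in A_i$,
$$P\Big[Y_{t+1},\dots,Y_{t+s}\notin A_i,\ \sum_{j=t+1}^{t+s}e^{\bar f(Y_j)/c}\ge w\Big]\le e^{(\ell_i+\sigma+\theta)/c}/w.$$

Indeed, choose $z$ with $f(z)\le\ell_i$ and $Y_t\in L_z$, and use the lemma and Markov's inequality.

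*Part 3: The upper bound.* Suppose that $f(Y_k)>\epsilon$ and that the conclusions of (F1) and (F2) hold. Let $\tau_i$ be the last visit to $A_i$ in $[k-T,k]$, and put $\tau_{q+1}=k$. For $\sigma<\eta$ we have $\tau_1\le\dots\le\tau_q<k$.

Call the gap $(\tau_i,\tau_{i+1}]$ *long* if its length is at least $2T_0$. Cut the interval $(\tau_1,k]$ at the end of each long gap. We obtain indices $1=i_0<\dots<i_M=q+1$ and pieces $(\tau_{i_{l-1}},\tau_{i_l}]$ of lengths $s_l\ge1$. The $l$th piece starts from $A_{i_{l-1}}$ and does not return to that set. Moreover, the sum of $e^{\bar f(Y_j)/c}$ over it is at least
$$\frac{s_l}{2n}\,e^{\ell_{i_l}/c}\quad(l<M),\qquad\frac{s_M}{2nT_0}\,e^{\ell_{q+1}/c}\quad(l=M).\tag{14}$$
Indeed, if a piece ends with a long gap, that gap has length at least $s_l/n$. By (F2), $\bar f\ge\ell_{i_l}$ at half of its times at least. Only the last piece can end otherwise. In that case $s_M\le2nT_0$, and the term $j=k$ suffices.

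Now fix the indices $i_l$ and the lengths $s_l$. The endpoints of the pieces are then deterministic, since the last one is $k$. Apply (F3) to the pieces in turn. The exponents telescope, and the probability that all pieces have the properties just listed is at most
$$T_0\,e^{-(\epsilon-\eta)/c}\prod_{l=1}^M\frac{2n\,e^{(\sigma+\theta)/c}}{s_l}.$$
There are at most $2^n$ choices of indices, $M\le n$, and $\sum_{s\le T}1/s=e^{o(1)/c}$. Summing, and adding the negligible probabilities, we get
$$P[f(Y_k)>\epsilon]\le e^{-(\epsilon-3\eta-o(1))/c}.\tag{15}$$
Since $\eta$ is arbitrary, this is the upper bound for $Y_k$.

If $\epsilon'<\epsilon$ and $Y_k\in B_{\epsilon'}$, then the next step is cold, and $f(X_{k+1})\le\epsilon'+\omega(r_k)\le\epsilon$ for large $k$. As $c_{k+1}/c_k\to1$, the upper bound for $X_k$ follows.

*Part 4: The lower bound.* Let $x^*$ be an endpoint of a diameter of $X$, and take $f(x)=\omega(|x-x^*|)$. Fix $z\in X$ with $\epsilon<f(z)<h$, and put $N=\lceil10\operatorname{diam}X/r\rceil$. By the upper bound, $Y_{k-N}\in B_\epsilon$ with probability at least $1/2$.

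From such a point, prescribe $N$ targets. The first ones move straight toward $x^*$ with spacing $r/2$, until the distance to $x^*$ is less than $r/2$. This uses at most $N/5$ targets. The others are equally spaced on $(x^*,z]$ and end at $z$. Require each candidate to fall within $|z-x^*|/(3N)$ of its target and to be accepted.

All these steps are cold, and each candidate falls as required with probability at least a constant $p>0$. The values of $f$ first decrease and then increase, so the total ascent is at most $f(z)+o(1)$. Hence $X_k=Y_k\notin B_\epsilon$ with probability at least $\frac12p^Ne^{-(f(z)+o(1))/c}$. Since $Nc\to0$, and $f(z)$ can be taken arbitrarily close to $\epsilon$, the proof is complete. □

The slow variation of the schedule can be replaced by a logarithmic lower bound on the temperature, if a sparse set of iterations is left out.

**Theorem 4.2.** Let Assumptions 3.1, 3.2 and 3.4 hold, and let $\liminf c_k\log k>h$. Then there is a set of integers of density one along which $\Pi_k(\epsilon)\to0$ for every $\epsilon>0$.

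**Proof.** Choose $\gamma'$ strictly between $h$ and $\liminf c_k\log k$. The proof of (15) uses only the regularity of $k$, and it also controls $X_{k+1}$. So it suffices to show that the regular indices have density one.

There is $\eta>0$ such that, for large $n$ and $k\in[n,2n]$, we have $2T\le T^*=\lfloor n^{1-\eta}\rfloor$ and $\rho(c_k)\ge n^{-\eta/2}$. The sequence $v_k=1/c_k-r_k$ is nondecreasing and $O(\log k)$. Hence
$$\sum_{k=n}^{2n}(v_k-v_{k-T^*})\le CT^*\log n.$$
Each irregular index contributes at least $n^{-\eta/2}$ to this sum. So $[n,2n]$ contains $O(n^{1-\eta/2}\log n)$ of them. □

## 5. Nonconvergence Results

We now show that Assumption 3.4 cannot be weakened. When it fails, a small bias in the candidate densities can carry the iterates uphill along a long chain of small pits.

**Theorem 5.1.** Let $d\ge2$ and $g<1<G$, and let Assumptions 3.1–3.3 hold.

(i) If Assumption 3.4 fails, then $\limsup\Pi_k(\epsilon)=1$ for some $\epsilon>0$.

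(ii) If $\sigma(c_k)/r_k^d$ is unbounded, then there are one function $f\in\mathcal F_\omega$, with a unique global minimizer, and one strategy such that $\limsup P[X_k\notin B_\epsilon]=1$ for some $\epsilon>0$.

**Proof.** After a translation and a dilation, we may assume that $X\supseteq[-8,8]^d$. This preserves (2). It changes $\sigma$ by a bounded factor, because $\sigma(c)=\min_{t>0}\max\{\omega(t),c\log(1/t)\}$ and $\omega$ is concave.

In this proof, $c=c_k$, $r=r_k$, $\sigma=\sigma(c)$, and $k\to\infty$ along a subsequence. Put $\beta=\min\{1-g,G-1\}$. The functions below satisfy $0\le f\le b\operatorname{diam}X\le\bar\epsilon$, for a small constant $b>0$. All steps are therefore cold, and $|f(X_{j+1})-f(Y_j)|\le\omega(r_j)$. So it suffices to prove the assertions for the iterates $Y_j$.

*Part 1: The case $\limsup c_k/r_k>0$.* Take a subsequence with $r\le Kc$, for a constant $K$, and let $f(x)=b|x|$ with $b\le a$. When $|Y_j|\le3$ and $r_j\le1$, use the relative density $1+\beta\operatorname{sign}\langle y-Y_j,v_j\rangle$. Here $v_j$ is a unit vector with $Y_j=|Y_j|v_j$. Otherwise, use uniform candidates.

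Let $T=\lfloor e^{\gamma/c}/r\rfloor$. For $k\le j\le k+T$, condition (2) gives $r_j\ge r/2$ and $r_j/c_j\le K+1$. Each candidate is then rejected with probability at most $b(K+1)$. For small $b$ and $|Y_j|\le3$, the conditional mean of $\langle Y_{j+1}-Y_j,v_j\rangle$ is thus at least $\beta'r$, for a constant $\beta'>0$.

Let $\psi$ be smooth and nondecreasing, with $\psi(t)=t$ on $[0,1]$, and constant on $[2,\infty)$. Since $|Y_{j+1}|-|Y_j|\ge\langle Y_{j+1}-Y_j,v_j\rangle$, Taylor's formula gives
$$E\psi(|Y_{j+1}|)-E\psi(|Y_j|)\ge\beta'rP[|Y_j|\le1]-Cr^2.$$
Summing over $j$, we get $\min_jP[Y_j\in B_b]\le C(1/(Tr)+r)\to0$. This proves (i) and (ii) in the present case. From now on, $c/r\to0$.

*Part 2: Parameters.* Choose $\lambda\ge100$ large and $\kappa_0\in(0,1)$ small, so that, with $\Lambda=\lambda^d$,
$$2\Lambda^{-2}\le1-g,\qquad(1+\beta-2\Lambda^{-2})e^{-\kappa_0}-\sum_{l\ge1}l\Lambda^{1-l}e^{\kappa_0l}>\beta/2.\tag{16}$$
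Let $\alpha\in(0,1/10)$ be small, depending only on $d$. To each $k$ in a suitable subsequence we attach a closed cube $\Omega\subseteq[0,\alpha]^{d-1}$ of side $w$, such that
$$r^dw^{1-d}\le C_0\sigma,\qquad w^{1-d}\le r^{-1/2}.\tag{17}$$
In case (i), take $w=\alpha$ and a subsequence on which $\sigma/r^d$ is bounded below. In case (ii), take $C_0=1$, a sequence of disjoint cubes, and a sufficiently sparse subsequence on which $\sigma/r^d\to\infty$.

The constant $b<\min\{a/121,\gamma\}$ is taken small in terms of the data and of $\lambda,\kappa_0,C_0$. We discard finitely many terms of the subsequence whenever necessary. Put
$$u=1.6r,\qquad A=\frac{bu}{\kappa_0c},\qquad\nu_0=\lfloor w/(2r)\rfloor^{d-1},$$
$$n=\max\Big\{\lceil A/\nu_0\rceil,\ \Big\lfloor\frac{\log(r/c)}{4\log\Lambda}\Big\rfloor\Big\},\qquad\nu=\lceil A/n\rceil,\qquad\kappa=\frac{bu}{cn\nu},\qquad\xi=nc\log\Lambda.$$
Then $w/r\to\infty$, $n\to\infty$, $n\le A$, $\nu\le\nu_0$ and $\kappa\in[\kappa_0/2,\kappa_0]$. We claim that
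$$\xi=o(r),\qquad\omega(r\Lambda^{-2n})\ge5\xi.\tag{18}$$
If $n$ is the second entry of the maximum, then $\xi\le(c/4)\log(r/c)$ and $\omega(r\Lambda^{-2n})\ge ac(r/c)^{1/2}$. This gives (18).

Otherwise, $n\le2A/\nu_0$. By (17),
$$\xi\le Cb\,r^dw^{1-d}\le Cb\min\{C_0\sigma,r^{3/2}\},$$
with $C$ independent of $b$. For small $b$, we get $\xi\le\sigma/10$, that is, $\Lambda^{-10n}\ge\rho(c)$. The inequality $xy\ge\min\{x^{5/4},y^5\}$, valid for $x,y>0$, now gives
$$\omega(r\Lambda^{-2n})\ge\min\{ar^{5/4},\sigma\}\ge5\xi.$$

*Part 3: The function.* Let $\mathbf e$ be the first coordinate vector, $z=5\mathbf e$, and
$$f_0(x)=b\min\{|x|_\infty,\ 1+|x-z|\}.$$
This function is $b$-Lipschitz. It equals $bx_1$ in the *tube* $[\alpha,3]\times\Omega$, and $b(1+|x-z|)$ in $S(z,2)$.

In a grid of spacing $u$ in $\Omega$, choose a self-avoiding nearest-neighbor path of $\nu$ points, at distance at least $w/10$ from the boundary of $\Omega$. This is possible because $\nu\le\nu_0$. Traverse it alternately forward and backward in the hyperplanes $x_1=\alpha+2u,\ \alpha+3u,\dots$, as long as $x_1\le3-2u$. Pass from each hyperplane to the next along one edge. The result is a self-avoiding lattice path.

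List its edge midpoints and vertices in order, from the first midpoint to the last, as the *sites* $y_0,y_1,\dots,y_{2L}$. Consecutive sites are $0.8r$ apart. All other pairs are at least $0.8\sqrt2\,r>1.13r$ apart.

Let $M=nL$, so that $M\le3n\nu/u\le6b/(\kappa_0c)$. For $0\le i\le M$, let $n_i\in[0,n]$ be the distance from $i$ to the nearest multiple of $2n$. Attach $i$ to the site $y_{2l}$ if $i=ln$, and to $y_{2l+1}$ if $ln<i<(l+1)n$. If $y$ is this site, put
$$U_i=S(y+r\lambda^{-1-n_i}\mathbf e,\ r\lambda^{-2-n_i}),\qquad\varphi_i=b\alpha+c(\kappa i-2n_i\log\Lambda).$$
Call two of these balls *neighbors* if their sites are equal or consecutive. Each ball lies within $r/50$ of its site. The following properties hold.

(P1) Balls which are not neighbors are at least $1.09r$ apart. Points of two distinct neighbors are at a distance between $r\Lambda^{-2n}$ and $0.84r$.

(P2) If $U_i$ and $U_{i'}$ are neighbors, then $i,i'$ lie in one interval $[ln,(l+1)n]$. Hence $|n_i-n_{i'}|=|i-i'|\le n$ and $|\varphi_i-\varphi_{i'}|\le3\xi$.

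(P3) On $U_i$, we have $1.5r\le x_1-\alpha-ui/(n\nu)\le5r$. Hence $1.5br\le f_0-\varphi_i\le6br$ there.

Define
$$f(x)=\min\Big\{f_0(x),\ \min_i\big[\varphi_i+\omega(\operatorname{dist}(x,U_i))\big]\Big\}.$$
With $t=\operatorname{dist}(x,U_i)$, property (P3) shows that the $i$th bracket is at least $f_0(x)-6br+(a-b)t$. So it affects $f$ only within distance $r/20$ of $U_i$, well inside the tube, and
$$f_0-6br\le f\le f_0.\tag{19}$$
By (P1), (P2) and (18), $f=\varphi_i$ on $U_i$.

In case (ii), we make this modification in all the tubes at once. They are disjoint, so the description above remains valid in each of them. In both cases $f\in\mathcal F_\omega$, as an infimum of functions of this class. Since $\varphi_i>b\alpha/2$, the only global minimizer is 0, and $B_{b\alpha/2}=[-\alpha/2,\alpha/2]^d$.

*Part 4: The strategy and the ascent.* Let $T=\lfloor e^{b/(3c)}\rfloor$. By (2), $c_j/c\to1$ and $r_j/r\to1$ uniformly on $[k,k+T]$. In case (ii), we take these intervals disjoint.

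Use uniform candidates, except when $j\in[k,k+T]$ and $Y_j\in U_i$ with $i<M$. In that case, use the relative density $1-\vartheta+\beta1_{U_{i+1}}$, where $\vartheta\le2\Lambda^{-2}$ is fixed by normalization. By (16), Assumption 3.1 holds.

Consider such a step, and put
$$p_i=m(U_i)/[\Lambda\,m(S(0,r_j))]\ge\Lambda^{-n-3}.$$
By (P2), there are two possibilities for a neighbor $U_{i\pm l}$. Either its volume is $\Lambda^{-l}m(U_i)$ and its value is below $\varphi_i$, or its volume is $\Lambda^lm(U_i)$ and its value is $\varphi_i+cl(2\log\Lambda\pm\kappa)$. In both cases, conditionally on the history,
$$P[Y_{j+1}\in U_{i+1}]\ge(1-o(1))\,p_i(1+\beta-2\Lambda^{-2})e^{-\kappa_0},\qquad P[Y_{j+1}\in U_{i-l}]\le p_i\Lambda^{1-l}e^{\kappa_0l}.\tag{20}$$

The probability of moving to a point outside all the balls is $o(p_i)$. Indeed, the shells of thickness $r\Lambda^{-2n}$ around $U_i$ and its neighbors are proposed with probability at most $Cn\Lambda^{-2n}$. By (P1)–(P3) and (18), every other candidate outside the balls has value at least $\varphi_i+2\xi$. It is therefore accepted with probability at most $\Lambda^{-2n}$.

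Start in $U_0$, and count the time $t$ from that moment. Let $s=\alpha\kappa_0/6$, so that $sM\le\alpha b/c$. Put $V_t=e^{si}$ if the iterate is in $U_i$, and $V_t=0$ if it is outside the balls. Let $\tau$ be the first time at which the iterate is in $U_M$ or outside the balls. By (16), (20) and $e^x\ge1+x$, we have, for $t<\tau$,
$$E[V_{t+1}\mid\text{history}]\ge(1+p)V_t,\qquad p=s\beta\Lambda^{-n-3}/4=e^{-o(1)/c}.$$
Let $T_1=\lceil2e^{sM}/p\rceil\le e^{(\alpha b+o(1))/c}$, and suppose that at least $T_1$ steps of $[k,k+T]$ remain. Then
$$e^{sM}\ge EV_{\tau\wedge T_1}\ge p\sum_{t<T_1}E[V_t;\,t<\tau].$$
So $E[V_t;\,t<\tau]\le1/2$ for some $t<T_1$. Since $EV_{\tau\wedge t}\ge1$, we conclude that
$$P[U_M\text{ is reached within }T_1\text{ steps}]\ge\tfrac12e^{-\alpha b/c}.\tag{21}$$

*Part 5: Entrance, exit and trapping.* From a point of $B_{b\alpha/2}$, go straight to the point with $x_1=\alpha/2$ whose other coordinates are those of the center of $U_0$. Then go in the direction $\mathbf e$ to this center. Place at most $C\alpha/r$ targets on this route, with spacing at most $r/2$. Require the iterates to land successively within $r/20$ of the targets, and the last one in $U_0$.

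Each landing is proposed with probability bounded below. The route avoids the other tubes, so by (19) each step raises $f$ by at most $7br$. Since $c/r\to0$, the route is followed with probability at least $e^{-(C\alpha b+o(1))/c}$, where $C$ depends only on $d$.

The same bound holds for going from $U_M$ in the direction $\mathbf e$ to the hyperplane $x_1=3+\alpha$, and then to $(3+\alpha)\mathbf e$. From there, continue to $z$ with spacings between $r/4$ and $r/2$. On this last leg every step is a descent, so its probability is $e^{-o(1)/c}$.

Next, we show that an iterate within distance $r$ of $z$ stays in $S(z,1)$ until time $k+T$, with probability $1-o(1)$. Let $\tilde V_j=e^{b|Y_j-z|/(2c)}$ and $\Delta=f(X_{j+1})-f(Y_j)$. If $r\le|Y_j-z|\le1$, then, conditionally on the history,
$$E[\tilde V_{j+1}]/\tilde V_j-1\le-\tfrac12P[\Delta\le-br/2]+E[e^{-\Delta/(2c)};\,\Delta>0].$$
The first probability is bounded below. The last term tends to 0 uniformly, because $P[0<\Delta<\delta br]\le C\delta$ for all $\delta>0$, and $c/r\to0$. So the right side is negative.

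If $|Y_j-z|<r$, then $\tilde V_{j+1}\le e^{br/c}$. By optional stopping, the probability of leaving $S(z,1)$ is at most $(T+1)e^{br/c-b/(2c)}=o(1)$.

*Part 6: Conclusion.* Let $T_2=\lceil e^{b/(10c)}\rceil$ and $j_l=k+lT_2$. For $0\le l<\lfloor T/T_2\rfloor$, consider the event
$$\mathcal A_l=\{Y_{j_l}\in B_{b\alpha/2},\ \ Y_j\in S(z,1)\text{ for }j_{l+1}\le j\le k+T\}.$$
If $\alpha$ is small enough in terms of $d$, then (21) and Part 5 give
$$P[\mathcal A_l]\ge e^{-b/(10c)}P[Y_{j_l}\in B_{b\alpha/2}].$$
The events $\mathcal A_l$ are disjoint. Therefore
$$\min_lP[Y_{j_l}\in B_{b\alpha/2}]\le e^{b/(10c)}/\lfloor T/T_2\rfloor\to0.$$
The level $b\alpha/2$ does not depend on $k$. In case (ii), neither do the function and the strategy. Both assertions follow. □

Theorems 4.1 and 5.1 together give the following criterion.

**Corollary 5.1.** Let $d\ge2$ and $g<1<G$, and let Assumptions 3.1–3.3 hold. Then $\Pi_k(\epsilon)\to0$ for every $\epsilon>0$ if and only if $\sigma(c_k)=o(r_k^d)$. For a Lipschitz or Hölder class, this is condition (5).

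As an example, take such a class and the schedule (3), under the hypotheses of the corollary. If $s<1/d$, then $\Pi_k(\epsilon)=k^{-\epsilon/\gamma_0+o(1)}$ for $0<\epsilon<h$. If $s\ge1/d$, then (1) fails for one fixed function of the class and one fixed strategy.

## 6. Conclusions

The algorithms of Ref. 1 converge without any assumption on the minima of $f$, and without a restriction on $\bar\epsilon$, when the schedule varies slowly and $\sigma(c_k)=o(r_k^d)$. For $\epsilon<h$, the worst-case error probability then has the exact exponent $-\epsilon/c_k$. The origin of the condition is that, in each of about $r^{-d}$ cells, a bounded bias of the candidates can offset an increase in $f$ of order $\sigma(c)$. Lemma 4.1 shows that it cannot offset more, and Theorem 5.1 shows that the resulting threshold is attained when $d\ge2$ and $g<1<G$.

Three questions are left open. The first is the exact condition for $d=1$. The second is whether a single function can fail whenever $\sigma(c_k)/r_k^d$ is bounded but does not tend to 0; in this case we have proved only the failure of uniform convergence. The third is whether the exceptional iterations in Theorem 4.2 can really occur.
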